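# A Short Convergence Proof for Federated Learning with Robust Learning Rate, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with robust learning rate (RLR) resists backdoors by reversing the server's step in every dimension where the agents' signs agree too little. Ozdayi, Kantarcioglu and Gel introduced the scheme and stated a convergence rate for it. We show that **this rate is false as stated**, so it cannot be proved at full strength. We give a short proof of a corrected rate, based on completing one square per dimension. The corrected rate covers the whole stated range of learning rates and reversal probabilities, and needs no symmetry of the gradient noise. It has an extra constant factor and an error floor, and some floor is unavoidable. For i.i.d. agents and a smaller learning rate, the same proof gives the original inequality with its original constants.

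## 1 Introduction

*Federated learning* (McMahan et al. 2017) trains a model on data that stays with the participating agents. Since the server sees only updates, a corrupt agent can try to plant a *backdoor* in the model. The *robust learning rate* of Ozdayi, Kantarcioglu and Gel (2021), hereafter OKG, counters this with a vote on the sign of each coordinate.

Theorem 1 of OKG asserts that RLR retains the usual nonconvex rate of stochastic gradient descent (SGD) if each vote fails with probability below $1/4$. However, the vote and the averaged gradient are computed from the same samples. Their correlation can hold the model at a point that is not stationary.

In this work, we keep that correlation as an explicit term and handle the reversals with one scalar identity. The resulting proof has three steps and no case analysis. It lets different dimensions reverse separately, a case that OKG do not write out. It falls short of their statement, and two counterexamples show that any valid proof must.

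Section 2 reviews the setting and earlier work. Section 3 states the original claim and the corrected theorem, which is proved in Appendix A. Section 4 gives the counterexamples, Section 5 compares the two arguments, and Section 6 concludes.

## 2 Background

**Federated Learning (FL).** There are $n$ agents with losses $f_k:\mathbb R^d\to\mathbb R$. They minimize $f=\frac1n\sum_k f_k$, whose infimum $f^*$ is finite. At round $t$, agent $k$ holds weights $w_t^k$ and computes an unbiased stochastic gradient $g_t^k=\nabla f_k(w_t^k,\xi_k^{t+1})$. We write
$$\hat w_t=\frac1n\sum_k w_t^k,\qquad g_t=\frac1n\sum_k g_t^k .$$
The initial weights are deterministic. Each $w_t^k$ is measurable with respect to $\mathcal F_t$, the $\sigma$-algebra generated by all $\xi_j^\tau$ with $\tau\le t$.

We call training *synchronous* if $w_t^k=\hat w_t=w_t$, the server's model, for all $k$ and $t$. This is the protocol with one local SGD step that is specified in OKG's appendix.

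**Analyses of SGD.** Telescoping the smoothness inequality is the standard route to nonconvex rates (Ghadimi and Lan 2013). Yu, Yang and Zhu (2019, Theorem 1) apply it to the averaged iterate $\hat w_t$. Theirs is the argument closest to ours: we use its variance and drift estimates, and without reversals our proof reduces to it. Ajalloeian and Stich (2020) show that a biased gradient costs a constant factor and an error floor, and our corrected bound has this form too.

**Sign-Based Aggregation Methods.** RLR builds on the majority vote of Bernstein et al. (2019). Sign methods are known to be biased. Karimireddy et al. (2019) give counterexamples for signSGD, and Chen et al. (2019) and Jiang, Li and Zhang (2026) give examples for voting among heterogeneous agents. Our non-i.i.d. example is in the same spirit, but it concerns RLR and meets OKG's symmetry assumption. We know of no earlier correction or alternative proof of OKG's theorem.

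## 3 Robust Learning Rate

**The Update Rule.** Given a threshold $\theta$, let $s_{t,i}=1$ if $|\sum_k\operatorname{sgn}g^k_{t,i}|\ge\theta$, and $s_{t,i}=-1$ otherwise. With $\odot$ denoting the element-wise product, the recursion that OKG analyze is
$$\hat w_{t+1}=\hat w_t-\eta\, s_t\odot g_t. \tag{1}$$

**Convergence Rate.** We use OKG's three assumptions.

**Assumption 1.** Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E\|\nabla f_k(x,\xi_k^t)-\nabla f_k(x)\|^2\le\sigma^2$ for all $x,k,t$.

**Assumption 3.** The $\xi_k^t$ are mutually independent.

We also keep their parameter range: for all $t$ and $i$,
$$\Pr(s_{t,i}=-1\mid\mathcal F_t)\le p_0<\tfrac14,\qquad 0<\eta\le(1-p_0)/L. \tag{2}$$
OKG print $\nu$ for $\eta$ in (2), and they print their variance bound without the square. Our counterexamples satisfy Assumption 2 with or without the square.

Define
$$G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\hat w_t)\|^2,\qquad B_T=\frac{2(f(\hat w_0)-f^*)}{\eta T}+L^2M^2+\frac{L\eta\sigma^2}{n}.$$
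**OKG's claim** is that $G_T\le B_T$ under Assumptions 1–3, condition (2), and two further hypotheses:

- $\mathbb E\|w_t^k\|<M$ for all $k,t$.
- Each component $W$ of each stochastic gradient is unimodal and *weighted symmetric* (Wolfe 1974). The latter means that, for some $\beta>0$, $\Pr(W\ge v)=\beta\Pr(W\le-v)$ for all $v>0$.

Their proof uses $M$ to bound the squared drift of the agents from their average. We assume such a bound directly:
$$\frac1n\sum_k\mathbb E\|w_t^k-\hat w_t\|^2\le M^2\quad\text{for all }t. \tag{3}$$
In synchronous training, (3) holds for every $M$. In general it follows from $\mathbb E\|w_t^k\|^2\le M^2$, because the average minimizes the sum of squared distances.

Finally, let $c_{t,i}=\operatorname{Cov}(s_{t,i},g_{t,i}\mid\mathcal F_t)$. We call the vote *aligned* if $\langle\nabla f(\hat w_t),c_t\rangle\ge0$ almost surely for all $t$. OKG's proof uses the stronger property $c_t=0$.

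**Theorem 1 (Convergence Rate).** *Suppose that Assumptions 1–3 and (1)–(3) hold, and let $T\ge1$.*

*(a) We have $(1-4p_0)G_T\le B_T+4\sigma\sqrt{p_0G_T/n}$, and consequently*
$$G_T\le\frac{2B_T}{1-4p_0}+\frac{16p_0\sigma^2}{(1-4p_0)^2\,n}.$$

*(b) If the vote is aligned, then $(1-4p_0)G_T\le B_T$.*

*(c) If the vote is aligned, training is synchronous, and $\eta\le(1-4p_0)/L$, then $G_T\le B_T-L^2M^2$.*

The symmetry assumption yields alignment when the agents are identically distributed.

**Lemma 2.** *In synchronous training, suppose that all agents have the same stochastic gradient distribution, with weighted symmetric components. Then the vote is aligned.*

Thus OKG's inequality holds for synchronous i.i.d. agents when $\eta\le(1-4p_0)/L$, even without the term $L^2M^2$. Both proofs are in Appendix A, which does not depend on the next section.

## 4 Counterexamples

Both examples are synchronous, have $d=1$, and satisfy every hypothesis of OKG's claim.

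They use the same noise. For $0<\epsilon\le1/12$, let $Z=\zeta U$, where the sign $\zeta$ is $-1$ with probability $\epsilon$ and $+1$ otherwise. The magnitude $U$ is independent of $\zeta$, and its density decreases linearly to zero on $[0,3/(1-2\epsilon)]$. Then
$$\mathbb EU=\frac1{1-2\epsilon},\qquad \mathbb EZ=1,\qquad |Z|\le4,$$
and every real multiple of $Z$ is unimodal and weighted symmetric. Agent $k$ computes $g_t^k=f_k'(w_t)Z_k$, where the $Z_k=\zeta_kU_k$ are fresh independent copies of $Z$ in each round.

### IID Setting

**Proposition 3.** *OKG's claim fails for identical agents. Hence part (c) of Theorem 1 does not extend to the whole range (2), even with the term $L^2M^2$ restored.*

*Proof.* Put $x=w+3/8$ and start at $x_0=1$. Give every agent the Huber loss with minimum value $0$ and derivative $\max(-10,\min(x,10))$. Take
$$L=1,\quad \eta=3/4,\quad \epsilon=1/12,\quad \sigma^2=1600,\quad M=0.63.$$
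Let $\theta$ be the largest integer for which $p_0:=\Pr(|\sum_k\zeta_k|<\theta)$ is less than $1/4$. We let $n\to\infty$. The largest atom of $|\sum_k\zeta_k|$ tends to zero, so $p_0\to1/4$.

While $x_t\ne0$, the update is $x_{t+1}=(1-\alpha_tY_t)x_t$. Here $\alpha_t\in(0,3/4]$ is determined by $x_t$ and equals $3/4$ when $|x_t|\le10$. The variables $Y_t=s_t\cdot\frac1n\sum_kZ_k$ are i.i.d., atomless, and bounded by $4$. In particular, $x_t\ne0$ almost surely for all $t$, so (2) holds.

By the law of large numbers, $Y_t$ converges in distribution to a sign that is negative with probability $1/4$. For $t\le4$, the uniformly bounded variable $x_t$ therefore converges in distribution to a product of $t$ independent factors. Each factor is $1/4$ with probability $3/4$, and $7/4$ otherwise. These products stay in the quadratic region of the loss, since $(7/4)^4<10$. Hence
$$\mathbb E|x_t|\to(5/8)^t,\qquad \mathbb E f'(w_t)^2\to(13/16)^t\qquad(t\le4).$$

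We now check the bound on the weights. We have $|w_0|=5/8$, $\mathbb E|w_1|\to7/16$ and $\mathbb E|w_2|\to47/128$. For large $n$, the convex function $\alpha\mapsto\mathbb E|1-\alpha Y_t|$ is at most $1$ at both ends of $[0,3/4]$, so $\mathbb E|x_t|$ is nonincreasing in $t$. It follows that
$$\sup_{t\ge3}\mathbb E|w_t|\le\mathbb E|x_3|+3/8\to317/512<0.62.$$
So $\mathbb E|w_t|<M$ for all $t$ once $n$ is large. However,
$$5G_5\to\sum_{t=0}^4(13/16)^t>3.44,\qquad 5B_5\to\tfrac43+5(0.63)^2<3.32.\qquad\square$$

### Non-IID Setting

For heterogeneous agents, neither a smaller learning rate nor a constant factor repairs the claim.

**Proposition 4.** *For every $p_0\in(0,1/4)$ and every $C>0$, there are instances with four convex losses and arbitrarily small $L\eta$ that satisfy OKG's hypotheses and have $G_T>CB_T$ for all large $T$.*

*Proof.* Put $\epsilon=p_0/3$, $r=1-\epsilon$ and $b=6r\epsilon<1/2$. Take $\theta=1$, $w_0=0$, $0<\eta\le1/48$, and the logistic losses
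$$f_1=f_2=f_3=\eta(1-b)\log(1+e^{2w}),\qquad f_4=\eta(3-b)\log(1+e^{-2w}).$$
Their derivatives are $\eta(1-b)(1+\tanh w)$ and $-\eta(3-b)(1-\tanh w)$. Thus $|g_t^k|\le24\eta$, and we may take $L=3\eta$ and $\sigma^2=24\eta$. The origin is not stationary, since $f'(0)=-b\eta/2$.

*The mean step points to the origin.* A reversal occurs exactly on the event $A=\{\zeta_1+\zeta_2+\zeta_3=\zeta_4\}$. Its probability is $3r^3\epsilon+3r\epsilon^3\le p_0$, so (2) holds. Since signs and magnitudes are independent,
$$\mathbb E[\mathbf 1_A(Z_1+Z_2+Z_3)]=\mathbb E[\mathbf 1_AZ_4]=\frac{3r^3\epsilon-3r\epsilon^3}{r-\epsilon}=\frac b2.$$
As $s_t=1-2\cdot\mathbf 1_A$, we get $\mathbb E[s_t(Z_1+Z_2+Z_3)]=3-b$ and $\mathbb E[s_tZ_4]=1-b$. Therefore
$$\mathbb E[s_tg_t\mid\mathcal F_t]=\kappa\eta\tanh w_t,\qquad \kappa=\tfrac12(1-b)(3-b)>\tfrac12.$$

*The model stays near the origin.* We use an exponential drift argument in the style of Hajek (1982). For $|y|\le1/2$, Taylor's formula gives
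$$\cosh(w-y)\le\cosh w-y\sinh w+y^2\cosh w.$$
Apply this with $y=\eta s_tg_t$, for which $|y|\le24\eta^2$, and use $\tanh w\,\sinh w\ge\cosh w-1$. Then $u_t=\mathbb E\cosh w_t-1$ satisfies
$$u_{t+1}\le(1-\eta^2/2)u_t+576\eta^4(1+u_t)\le(1-\eta^2/4)u_t+576\eta^4.$$
Since $u_0=0$, induction gives $u_t\le2304\eta^2$. Hence $\mathbb Ew_t^2\le2u_t<(68\eta)^2$ for all $t$, and $M=100\eta$ is admissible even in mean square.

*Comparing the two sides.* By Assumption 1 and Minkowski's inequality, $\sqrt{G_T}\ge|f'(0)|-LM$. Thus
$$\sqrt{G_T}\ge\frac{b\eta}2-300\eta^2\quad\text{for all }T,\qquad \lim_{T\to\infty}B_T=90000\eta^4+18\eta^3.$$
So $\liminf_T G_T/B_T\to\infty$ as $\eta\to0$. $\square$

**Other Readings of the Hypotheses.** Proposition 4 also holds under the following alternative readings of OKG's text.

- If $w_t^k$ denotes the weights after the local step, namely $w_t-g_t^k$, its root mean square is at most $92\eta<M$. The last step of the proof is unchanged.
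- If updates are clipped at norm $M$, the clipping never acts, since $|g_t^k|<M$.
- If symmetry about the mean is also required, give $Z$ a density proportional to $(\epsilon/r)^{|j|}$ on $[2j,2j+2)$, for $j\in\mathbb Z$. This law is unimodal, symmetric about $1$, and weighted symmetric with $\Pr(Z<0)=\epsilon$. The mean step of (1) is therefore unchanged. The tails are exponential, so the Taylor remainder, at most $\frac12y^2e^{|y|}\cosh w$, still has mean $O(\eta^4)\cosh w$. Only the numerical constants change.

## 5 Discussion

Three steps of OKG's proof account for the difference between their claim and Theorem 1.

First, they factor $\mathbb E[s_t\odot g_t\mid\mathcal F_t]$ into a product of expectations. Weighted symmetry makes an agent's sign independent of its magnitude, but it does not make the vote uncorrelated with the average. Proposition 4 exploits this, and Lemma 2 shows what remains true for identical agents.

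Second, a positive term $\mathbb E\|2p\nabla f(\hat w_t)\|^2$, where $p$ is the reversal probability, appears in one of their estimates and is missing from the next.

Third, they discard a term as if $1-4p-L\eta$ were nonnegative. That calls for $\eta\le(1-4p_0)/L$, which is the range in part (c).

Their argument writes out only the case in which all dimensions reverse together. It expands an inner product into three squared norms, and then splits and estimates these further. Identity (5) below replaces those steps and treats each dimension on its own. It also explains the two constants in (2): $1-p_0$ is the coefficient that completes the square, and $1-4p_0$ is the descent that remains.

We do not claim that the constants of Theorem 1 are optimal. Our examples meet the bound on the weights in expectation, as OKG state it, and Proposition 4 also meets it in mean square. We do not settle the variant with almost surely bounded weights, or the i.i.d. variant with a mean-square bound. None of our results concern OKG's experimental findings on backdoor prevention.

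## 6 Conclusion

The published convergence rate for RLR fails for both identical and heterogeneous agents. A corrected rate holds on the same parameter range and follows from smoothness and one completed square. For synchronous i.i.d. agents with weighted symmetric noise, the published inequality holds once $1-p_0$ is replaced by $1-4p_0$ in the condition on the learning rate.

## References

- Ajalloeian, A.; and Stich, S. U. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.
- Bernstein, J.; Zhao, J.; Azizzadenesheli, K.; and Anandkumar, A. 2019. signSGD with Majority Vote is Communication Efficient and Fault Tolerant. *ICLR*. arXiv:1810.05291.
- Chen, X.; Chen, T.; Sun, H.; Wu, Z. S.; and Hong, M. 2019. Distributed Training with Heterogeneous Data: Bridging Median- and Mean-Based Algorithms. arXiv:1906.01736.
- Ghadimi, S.; and Lan, G. 2013. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM Journal on Optimization* 23(4).
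- Hajek, B. 1982. Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. *Advances in Applied Probability* 14(3).
- Jiang, W.; Li, Z.; and Zhang, L. 2026. Revisiting Distributed Sign-Based Variance Reduction. arXiv:2609.18656.
- Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error Feedback Fixes SignSGD and other Gradient Compression Schemes. *ICML*. arXiv:1901.09847.
- McMahan, H. B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. *AISTATS*.
- Ozdayi, M. S.; Kantarcioglu, M.; and Gel, Y. R. 2021. Defending against Backdoors in Federated Learning with Robust Learning Rate. *AAAI*. arXiv:2007.03767.
- Wolfe, D. A. 1974. A Characterization of Population Weighted-Symmetry and Related Results. *Journal of the American Statistical Association* 69.
- Yu, H.; Yang, S.; and Zhu, S. 2019. Parallel Restarted SGD with Faster Convergence and Less Communication: Demystifying Why Model Averaging Works for Deep Learning. *AAAI*. arXiv:1807.06629.

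## Appendix A: Proof of Convergence Rate

### A.1 Preliminaries

Fix a round $t$, and drop the index $t$ from $s_t$, $g_t$ and $c_t$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for expectation and variance given $\mathcal F_t$. Put
$$a=\nabla f(\hat w_t),\qquad h=\mathbb E_tg=\frac1n\sum_k\nabla f_k(w_t^k),\qquad p_i=\Pr(s_i=-1\mid\mathcal F_t).$$
By the definition of covariance, $\mathbb E_t[s_ig_i]=(1-2p_i)h_i+c_i$. Assumptions 2 and 3 give $\sum_i\operatorname{Var}_tg_i\le\sigma^2/n$. Jensen's inequality, Assumption 1 and (3) give $\mathbb E\|a-h\|^2\le L^2M^2$. These two bounds also show inductively that $\hat w_t$ is square integrable, so all expectations below are finite.

### A.2 Proof of Theorem 1

*Step 1: smoothness.* Integrating Assumption 1 along a segment gives $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2$. Since $\|s\odot g\|=\|g\|$, the update (1) satisfies
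$$\frac2\eta\big(\mathbb E_tf(\hat w_{t+1})-f(\hat w_t)\big)\le\sum_i\big[L\eta h_i^2-2(1-2p_i)a_ih_i\big]-2\langle a,c\rangle+\frac{L\eta\sigma^2}n. \tag{4}$$

*Step 2: completing the square.* By (2), $L\eta\le1-p_i$. Moreover,
$$(1-p_i)h_i^2-2(1-2p_i)a_ih_i=(a_i-h_i)^2-(1-4p_i)a_i^2-p_i(h_i-2a_i)^2. \tag{5}$$
So the sum in (4) is at most $\|a-h\|^2-(1-4p_0)\|a\|^2$.

*Step 3: telescoping.* Take expectations, average over $t<T$, and use $f(\hat w_T)\ge f^*$:
$$(1-4p_0)G_T\le B_T-\frac2T\sum_{t<T}\mathbb E\langle\nabla f(\hat w_t),c_t\rangle. \tag{6}$$
This proves (b).

For (a), Cauchy–Schwarz gives $c_i^2\le\operatorname{Var}_ts_i\cdot\operatorname{Var}_tg_i\le4p_0\operatorname{Var}_tg_i$, so $\|c\|^2\le4p_0\sigma^2/n$. By Cauchy–Schwarz again, the right side of (6) is at most $B_T+4\sigma\sqrt{p_0G_T/n}$. The second form of (a) follows from
$$4\sigma\sqrt{p_0G_T/n}\le\frac{1-4p_0}2\,G_T+\frac{8p_0\sigma^2}{(1-4p_0)n}.$$

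For (c), we have $h=a$, so the sum in (4) equals $\sum_i(L\eta-2+4p_i)a_i^2\le-\|a\|^2$. Use this bound in place of Step 2, and telescope as before. $\square$

### A.3 Proof of Lemma 2

Condition on $\mathcal F_t$ and fix $i$. The components $g^k_{t,i}$ are i.i.d. and weighted symmetric with some parameter $\beta$. If they vanish almost surely, then $c_i=0$. Otherwise, their magnitude has the same mean $m>0$ given a positive sign as given a negative sign. With $V=\sum_k\operatorname{sgn}g_{t,i}^k$, the mean of $g_i$ given all the signs is therefore $mV/n$. Hence
$$a_i=\frac mn\,\mathbb EV,\qquad c_i=\frac mn\operatorname{Cov}(s_i,V).$$

Negating all the signs shows that $\Pr(V=v)=\beta^v\Pr(V=-v)$. Thus
$$\mathbb E\big[V\,\big|\,|V|\big]=\phi(|V|),\qquad\phi(v)=v\,\frac{\beta^v-1}{\beta^v+1}.$$
Also $s_i=\psi(|V|)$ for a nondecreasing function $\psi$. As in Chebyshev's association inequality, take an independent copy $V'$ of $V$ and write
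$$2\operatorname{Cov}(s_i,V)=\mathbb E\big[\big(\psi(|V|)-\psi(|V'|)\big)\big(\phi(|V|)-\phi(|V'|)\big)\big].$$
If $\beta\ge1$, then $\phi$ is nonnegative and nondecreasing on $v\ge0$, so $a_i,c_i\ge0$. If $\beta\le1$, then $\phi$ is nonpositive and nonincreasing there, so $a_i,c_i\le0$. In both cases $a_ic_i\ge0$, and summing over $i$ proves the lemma. $\square$
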